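# Linear β-Variational Autoencoders with Learned Coordinate Variances: A Sharp Threshold for Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear β-variational autoencoder with $d$ observed coordinates and $k$ latent units, whose decoder learns a separate noise variance for every coordinate. With one shared variance, the loss is known to have a closed-form minimizer and no spurious local minima. With separate variances and $\beta>1$, we show that there is a threshold. If $\beta(k+1)\ge d$, a convex relaxation in $d$ variables is tight, training takes polynomial time, and every second-order stationary point is globally optimal. If $\beta(k+1)<d$, the relaxation is not always tight, and with one more coordinate there can be arbitrarily bad local minima. For every fixed ratio $\beta k/d<1$, training is NP-hard even on well-conditioned data. The same reduction shows that maximum likelihood factor analysis is NP-hard with a single factor. The result on stationary points extends to the multitask Gaussian information bottleneck.

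## I. Introduction

Variational autoencoders (VAEs) [1] are a standard tool of representation learning. In the β-VAE [2], the divergence from the prior receives a weight $\beta>1$, which forces the encoder to compress. Much of the theory of these models, including the analysis of posterior collapse, rests on the linear case.

That theory is well developed when all the coordinates share one decoder variance. The optimum is then given by principal component analysis [3], and every local minimum is global [4], [5]. The optimum is also known for general $\beta$ [6] and for conditional and hierarchical models [7].

A shared variance is a poor model when the coordinates have different units or noise levels, so decoders often learn one variance per coordinate [8]. For $\beta=1$ this is classical factor analysis [9], which is fitted by local methods. Closely related objectives arise in the extraction of common information [10], [11] and in the multitask information bottleneck [12]. To our knowledge, it has remained open when the linear model with separate variances can be trained to global optimality.

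Here we show that the answer is governed by the ratio $\beta k/d$, which was introduced in [2] on empirical grounds as the normalized $\beta$. For $\beta>1$, training is tractable for all data when the ratio is at least one, and NP-hard at every fixed smaller ratio. The positive results come from a trace identity, which keeps the number of active units below $d/\beta$. The hardness result comes from a quartic form hidden in the loss of a single unit.

We begin with the model and a lower bound on its loss, and then review the known solutions. Next we derive the relaxation and determine when it is tight and when local minima are global. We end with the complexity of training and a worked example.

Throughout, $\mathrm{Diag}\,A$ is the diagonal part of $A$, $\preceq$ is the semidefinite order, and $\oplus$ is the block-diagonal sum. Scalar functions act on symmetric matrices through their eigenvalues, as in $\min(A,1)$. A correlation matrix is positive definite with unit diagonal. A point is second-order stationary if the gradient vanishes and the Hessian is positive semidefinite. Standard eigenvalue and majorization inequalities can be found in [13].

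## II. Model and Problem Formulation

### A. The linear β-VAE

Let $x\in\mathbb R^d$ be centered with covariance $S\succ0$. Its distribution is otherwise arbitrary and may be empirical. The prior is $\mathcal N(0,I_k)$, the encoder is $z\mid x\sim\mathcal N(Vx,D)$, and the decoder is $x\mid z\sim\mathcal N(Wz,\Psi)$. Both $D$ and $\Psi$ are positive diagonal matrices, and all four parameters are learned. Up to an additive constant, twice the β-VAE loss is

$$
\begin{aligned}
L={}&\log\det\Psi+\mathrm{Tr}\,\Psi^{-1}\big[(I-WV)S(I-WV)^T+WDW^T\big]-d\\
&+\beta\big[\mathrm{Tr}(VSV^T+D)-\log\det D-k\big].
\end{aligned}\tag{1}
$$

We write $L_k(S)$ for its infimum, so that $L_0(S)=\sum_j\log S_{jj}$. For $\beta<1$, encoding one coordinate with vanishing noise drives the loss to $-\infty$. We therefore assume $\beta\ge1$.

### B. Reduced forms of the loss

Change variables to $U=V^TD^{-1/2}$ and $Y=WD^{1/2}$, and put

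$$
M=I+U^TSU,\qquad K=(S^{-1}+UU^T)^{-1}=S-SUM^{-1}U^TS .
$$

The matrix $K$ is the error covariance of the best linear reconstruction. Completing the square gives

$$
\begin{aligned}
L={}&\log\det\Psi+\mathrm{Tr}\,\Psi^{-1}\big[K+(Y-SUM^{-1})M(Y-SUM^{-1})^T\big]-d\\
&+\beta\sum_{i=1}^k\big(D_{ii}M_{ii}-\log D_{ii}-1\big).
\end{aligned}\tag{2}
$$

For fixed $U$, the only stationary point in the other variables is their global minimizer

$$
Y=SUM^{-1},\qquad \Psi=\mathrm{Diag}\,K,\qquad D_{ii}=1/M_{ii}.\tag{3}
$$

Since $\det M=\det S/\det K$, the loss at this point is

$$
G(U)=F(K)+\beta\Big[\sum_i\log M_{ii}-\log\det M\Big],\tag{4}
$$

where

$$
F(K)=\sum_j\log K_{jj}+\beta\log\frac{\det S}{\det K}.
$$

By Hadamard's inequality, the bracket in (4) is nonnegative and vanishes when $M$ is diagonal. A rotation of the columns of $U$ makes $M$ diagonal without changing $K$. Hence

$$
L_k(S)=\inf_{K\in\mathcal K_k}F(K),\qquad
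\mathcal K_k=\{K:\ 0\prec K\preceq S,\ \operatorname{rank}(S-K)\le k\}.\tag{5}
$$

In particular, $L_k=L_d$ for $k\ge d$.

We may instead eliminate everything except $\Psi$, as is customary in factor analysis [9]. For $t\in\mathbb R^d$, let $E=\mathrm{diag}(e^{t_j/2})$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S_t=ESE$. Define $g(\lambda)=\lambda$ for $\lambda\le1$ and $g(\lambda)=1+\log\lambda$ for $\lambda\ge1$.

**Proposition 1.** *For $k\le d$ and $\Psi^{-1}=\beta E^2$, the minimum of (1) over $V,D,W$ is*

$$
J_k(t)=\beta\Big[\sum_{i\le k}g(\lambda_i)+\sum_{i>k}\lambda_i\Big]-\sum_jt_j-d(1+\log\beta).\tag{6}
$$

*Proof.* Minimize (2) over $Y$, $D$ and rotations of $U$, and write $EKE=S_t^{1/2}QS_t^{1/2}$. What remains is

$$
\beta\big[\mathrm{Tr}(S_tQ)-\log\det Q\big]-\sum_jt_j-d(1+\log\beta).
$$

The constraint $K\in\mathcal K_k$ says that the eigenvalues of $Q$ satisfy $0<q_1\le\dots\le q_d\le1$, with $q_i=1$ for $i>k$. We have $\mathrm{Tr}(S_tQ)\ge\sum_i\lambda_iq_i$, with equality when the eigenvectors are aligned. Finally, $\min_{0<q\le1}(\lambda q-\log q)=g(\lambda)$. ∎

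We record two consequences. The function $\lambda-g(\lambda)$ is nonnegative and nondecreasing, so the $k$ largest eigenvalues are the best ones to place in the first sum of (6). This gives

$$
L_k(S_1\oplus S_2)=\min_{k_1+k_2=k}\big[L_{k_1}(S_1)+L_{k_2}(S_2)\big].\tag{7}
$$

Also, (1) is nondecreasing in $S$, and $L_k(cS)=L_k(S)+d\log c$ by (5). Therefore

$$
e^{-\epsilon}S\preceq S'\preceq e^{\epsilon}S\quad\Longrightarrow\quad|L_k(S')-L_k(S)|\le d\epsilon .\tag{8}
$$

### C. Problem

Given $S$, $k$ and $\beta$, we wish to minimize (1). We ask for which triples $(d,k,\beta)$ this can be done efficiently for all $S$, and for which triples local optimality implies global optimality.

## III. Performance Bound

We first bound the loss of an autoencoder of any width from below. For $K\succ0$, define

$$
\Lambda=\beta K^{-1}-(\mathrm{Diag}\,K)^{-1},\qquad
a_j=\frac{K^{1/2}e_j}{\sqrt{K_{jj}}},\qquad
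T=\sum_{j=1}^da_ja_j^T .
$$

The $a_j$ are unit vectors forming a basis, and

$$
K^{1/2}\Lambda K^{1/2}=\beta I-T,\qquad \mathrm{Tr}\,T=d.\tag{9}
$$

The matrix $T$ is the sum of normalized outer products that appears in Tyler's equation [14]. The first step of the next proof is the usual geodesic convexity argument for such objectives [15].

**Proposition 2.** *If $K\in\mathcal K_d$ and $\Lambda\succeq0$, then*

$$
L_d(S)\ge F(K)-\mathrm{Tr}\,\Lambda(S-K).
$$

*If moreover $\Lambda(S-K)=0$, then $K$ minimizes $F$ on $\mathcal K_d$, and for $\beta>1$ it is the only minimizer.*

*Proof.* Write any $K'\in\mathcal K_d$ as $K^{1/2}e^HK^{1/2}$ with $H$ symmetric. By Jensen's inequality,

$$
\log(K'_{jj}/K_{jj})=\log(a_j^Te^Ha_j)\ge a_j^THa_j .\tag{10}
$$

Using $H\preceq e^H-I$ and $\beta I-T\succeq0$, we get

$$
\begin{aligned}
F(K')-F(K)&\ge-\mathrm{Tr}\,H(\beta I-T)\ge-\mathrm{Tr}\,(e^H-I)(\beta I-T)\\
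&=\mathrm{Tr}\,\Lambda(K-K')\ge-\mathrm{Tr}\,\Lambda(S-K).
\end{aligned}
$$

Now suppose that $\Lambda(S-K)=0$ and $F(K')=F(K)$, so that all these inequalities are equalities. Let $\Pi$ be the orthogonal projector onto the range of $H$.

Equality in (10) makes every $a_j$ an eigenvector of $H$. As they form a basis, exactly $\operatorname{rank}H$ of them lie in the range of $H$, and the others lie in its kernel. The positive semidefinite matrix $e^H-I-H$ has the same range as $H$, so equality in the second step gives

$$
0=\mathrm{Tr}\,\Pi(\beta I-T)=(\beta-1)\operatorname{rank}H .
$$

For $\beta>1$ this forces $K'=K$. ∎

The bound solves a family of instances that we use repeatedly. Let $1\le r<d/\beta$, and let $P$ be an orthogonal projector of rank $r$ whose diagonal entries all equal $\mu=r/d$. Such projectors exist by the Schur–Horn theorem. For $\beta<\sigma<1/\mu$, consider the correlation matrix

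$$
S=\sigma P+\nu(I-P),\qquad \nu=\frac{1-\sigma\mu}{1-\mu},\tag{11}
$$

and set $\psi=(1-\sigma\mu)/(1-\beta\mu)$.

**Proposition 3.** *For the matrix (11), $K=\beta\psi P+\nu(I-P)$ minimizes $F$ on $\mathcal K_d$, uniquely if $\beta>1$. It satisfies $\mathrm{Diag}\,K=\psi I$ and $\operatorname{rank}(S-K)=r$, and*

$$
L_r(S)=L_d(S)=(d-\beta r)\log\psi+\beta r\log\frac\sigma\beta\ \ge\ -\frac{r(\sigma-\beta)}{1-\sigma\mu}.\tag{12}
$$

*Proof.* We have $K_{jj}=\beta\psi\mu+1-\sigma\mu=\psi$ and $\nu\le\psi<1$. Thus $S-K=(\sigma-\beta\psi)P$ is positive semidefinite of rank $r$, and $\Lambda=(\beta/\nu-1/\psi)(I-P)\succeq0$. Proposition 2 applies, and evaluating $F(K)$ gives the equality in (12). The inequality follows from $F(K)\ge d\log\psi\ge d(1-1/\psi)$. ∎

## IV. Existing Solutions

### A. Shared variance

When $\Psi$ is a multiple of the identity, the eigenvectors of $S_t$ do not depend on $t$. One eigendecomposition then solves the problem at every width [3]–[6]. The method is simple, but its answer changes when a single coordinate is rescaled. Its analysis does not carry over to (1), where the eigenvectors move with the variances.

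### B. Factor analysis

For $\beta=1$, minimizing (1) is equivalent to maximizing the Gaussian likelihood over covariances $WW^T+\Psi$. The algorithms in use [9], [16], [17] seek stationary points. Convergence to the true parameters has been proved for a correctly specified one-factor model [18].

On the negative side, exact decomposition of a matrix into diagonal and low-rank parts is NP-hard when the rank is part of the input, but takes polynomial time for each fixed rank [19]. This does not determine the complexity of maximizing the likelihood with few factors.

### C. Gaussian information bottleneck

With one target vector, the Gaussian bottleneck has a spectral solution [20], as does the common information problem for two Gaussian vectors [11]. With many targets, Gaussian encoders remain optimal [21]. Stiles and Wornell [12] use this fact to reduce the multitask bottleneck to a covariance program, and derive its optimality conditions. These results concern unrestricted encoders, while (1) is the loss of a network of prescribed width.

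## V. The Log-Variance Relaxation

### A. Definition

Dropping the rank constraint in (5) replaces $J_k$ by $J=J_d\le J_k$. The relaxed program is

$$
\min_{t\in\mathbb R^d}J(t).\tag{13}
$$

**Proposition 4.** *The function $J$ is convex and continuously differentiable, with*

$$
\partial J/\partial t_j=\beta\,[\min(S_t,1)]_{jj}-1.\tag{14}
$$

*For $\beta>1$, it tends to infinity as $\|t\|\to\infty$.*

*Proof.* Since $\sum_jt_j=\sum_i\log\lambda_i-\log\det S$, we have $J=\sum_i\varphi(\log\lambda_i)+\text{const}$. Here $\varphi(s)=\beta g(e^s)-s$, which is convex.

By the Ky Fan maximum principle for determinants, $\lambda_1\cdots\lambda_i$ is the maximum of $\det(O^TS^{1/2}E^2S^{1/2}O)$ over $d\times i$ matrices $O$ with orthonormal columns. By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $t$. Hence $\log(\lambda_1\cdots\lambda_i)$ is convex in $t$, and it is affine for $i=d$.

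It follows that the vector $\log\lambda$ at a convex combination of two points is majorized by the same combination of its values at those points. Karamata's inequality and the convexity of $\varphi$ now show that $J$ is convex.

Formula (14) follows from $\lambda g'(\lambda)=\min(\lambda,1)$. For $\beta>1$, the function $\varphi$ tends to infinity in both directions, and $\lambda_d\le e^{t_j}S_{jj}\le\lambda_1$. This proves the last claim. ∎

### B. Tightness

The relaxation is useful if its solution fits into $k$ units. We can say exactly when this is guaranteed.

**Theorem 1.** *Let $\beta>1$. Then $F$ has a unique minimizer $K^*$ on $\mathcal K_d$, and $\operatorname{rank}(S-K^*)<d/\beta$. The equality $L_k(S)=\min J$ holds for all $S\succ0$ if and only if $\beta(k+1)\ge d$.*

*Proof.* Let $t$ minimize $J$, and set $R=\min(S_t,1)$ and $K^*=E^{-1}RE^{-1}$. By (14), $(\mathrm{Diag}\,K^*)^{-1}=\beta E^2$. Therefore

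$$
\Lambda=\beta E(R^{-1}-I)E\succeq0,\qquad
\Lambda(S-K^*)=\beta E(R^{-1}-I)(S_t-R)E^{-1}=0 .
$$

By Proposition 2, $K^*$ is the unique minimizer. Summing (14) over $j$ gives

$$
\sum_{i=1}^d\min(\lambda_i,1)=d/\beta.\tag{15}
$$

The rank of $S-K^*$ is the number of eigenvalues above one. All terms in (15) are positive, and they cannot all equal one. So this number is less than $d/\beta$, and it is at most $k$ when $\beta(k+1)\ge d$.

Conversely, suppose that $\beta(k+1)<d$, and take (11) with $r=k+1$. The unique minimizer then lies outside $\mathcal K_k$. Since $J_k$ is continuous and $J_k\ge J$, the infimum $L_k(S)$ is attained. Hence $L_k(S)>L_d(S)=\min J$. ∎

As a by-product, the optimal encoder collapses completely, meaning $K^*=S$, if and only if $S\preceq\beta\,\mathrm{Diag}\,S$. Equivalently, $\beta$ is at least the largest eigenvalue of the correlation matrix of the data.

### C. Local minima

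In practice (1) is minimized by local search over all four parameters. The same threshold governs this approach.

**Theorem 2.** *If $\beta(k+1)\ge d$, every second-order stationary point of (1) is a global minimizer, and its loss is $L_d(S)$.*

*Proof.* At such a point (3) holds. Since (3) is a smooth function of $U$, the matrix $U$ is second-order stationary for $G$. We verify the conditions of Proposition 2.

We first show that $M$ is diagonal. Rotate columns $i$ and $l$ of $U$ by an angle $\alpha$. The only part of $G$ that changes is

$$
\beta\log(M_{ii}M_{ll})=\beta\log\big(c+M_{il}(\alpha)^2\big),
$$

where $c>0$ is the invariant determinant of the $2\times2$ block. Moreover, $M_{il}''=-4M_{il}$. If $M_{il}(0)\ne0$, stationarity gives $M_{il}'(0)=0$. Then $(M_{il}^2)''=-8M_{il}^2<0$ at $\alpha=0$, a contradiction.

The bracket in (4) is therefore at its minimum and has zero gradient. The gradient of $F$ with respect to $K^{-1}=S^{-1}+UU^T$ is $Z=K\Lambda K$, so stationarity gives $ZU=0$. Since $S-K=KUU^TS$, we obtain $\Lambda(S-K)=0$. It remains to prove that $\Lambda\succeq0$.

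Suppose that $U$ has a zero column. We argue as in low-rank semidefinite programming [22]. Replace that column by $\alpha v$, where $U^TSv=0$. The matrix $M$ stays diagonal, so $G$ changes by $\alpha^2v^TZv+O(\alpha^4)$. Thus $v^TZv\ge0$. These vectors $v$ and the columns of $U$ together span $\mathbb R^d$, and $ZU=0$. Hence $Z\succeq0$.

Suppose instead that no column is zero. As $U^TSU$ is diagonal, $U$ has rank $k$, so the kernel of $\Lambda$ has dimension at least $k$. By (9), $T$ has $k$ eigenvalues equal to $\beta$. Its other eigenvalues are nonnegative and sum to $d-\beta k\le\beta$. Hence $T\preceq\beta I$, which means $\Lambda\succeq0$. ∎

**Theorem 3.** *Let $\beta>1$, $k\ge1$ and $d>\beta(k+1)+1$. For every $A>0$, there is a correlation matrix $S$ for which (1) has a local minimum with loss above $L_k(S)+A$.*

*Proof.* Put $d_1=\lfloor\beta k\rfloor+1$ and $d_2=d-d_1>\beta$. Let $S=S_1\oplus S_2$, where the blocks have the form (11) with dimensions $d_1,d_2$ and projector ranks $k,1$. As $\sigma_1\to d_1/k$ we have $\psi_1\to0$, so we can fix $\sigma_1$ with $\sigma_1/\psi_1>d_2$.

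Consider $\Psi^0=\psi_1I\oplus I$. The top $k$ eigenvalues of the first block of $S_t$ equal $\sigma_1/(\beta\psi_1)$. All eigenvalues of the second block are below $d_2/\beta$. Thus, near $\Psi^0$, the function $J_k$ is the sum of $J_k$ for $S_1$ and $J_0$ for $S_2$.

Both summands attain their global minima at $\Psi^0$, the first by Proposition 3. By Proposition 1, $\Psi^0$ together with its optimal $V,D,W$ is a local minimum of (1). Its loss is $L_k(S_1)$, for every admissible $\sigma_2$.

On the other hand, (7) and $L_{k-1}(S_1)\le0$ give $L_k(S)\le L_1(S_2)$. By (12), this tends to $-\infty$ as $\sigma_2\to d_2$. ∎

### D. Several tasks

Theorem 2 extends to encoders shared by several prediction tasks. Let the targets be $y_j=B_jx+n_j$, where $n_j$ is centered with covariance $N_j\succeq0$ and independent of $(x,z)$. Put $C_j(K)=B_jKB_j^T+N_j$, and assume $C_j(S)\succ0$.

Task $j$ has a weight $\pi_j>0$ and a decoder $\mathcal N(W_jz,\Psi_j)$ with a learned full covariance. The first line of (1) is replaced by

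$$
\sum_j\pi_j\Big[\log\det\Psi_j+\mathbb E\,(y_j-W_jz)^T\Psi_j^{-1}(y_j-W_jz)\Big].
$$

The role of $d$ is played by the weighted sum of squared canonical correlations between $x$ and the targets,

$$
d_{\rm eff}=\sum_j\pi_j\,\mathrm{Tr}\big(I-C_j(S)^{-1}N_j\big).
$$

**Theorem 4.** *If $\beta(k+1)\ge d_{\rm eff}$, every second-order stationary point of the multitask loss is a global minimizer, and no wider network has a smaller loss.*

*Proof.* Completing the square as in (2) gives $\Psi_j=C_j(K)$. In $F$, the sum $\sum_j\log K_{jj}$ becomes $\sum_j\pi_j\log\det C_j(K)$, up to a constant. Put

$$
A_j=C_j(K)^{-1/2}B_jK^{1/2},\qquad T=\sum_j\pi_jA_j^TA_j,
$$

and define $\Lambda$ by the first identity in (9). The proofs of Theorem 2 and of the bound in Proposition 2 then need two changes.

First, $K\preceq S$ implies

$$
\mathrm{Tr}\,T=\sum_j\pi_j\mathrm{Tr}\big(I-C_j(K)^{-1}N_j\big)\le d_{\rm eff}.
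$$

Second, (10) becomes

$$
\log\frac{\det C_j(K')}{\det C_j(K)}=\log\det\big(A_je^HA_j^T+I-A_jA_j^T\big)\ge\mathrm{Tr}(A_jHA_j^T).
$$

To check the inequality, let $v$ be a unit eigenvector of the matrix in the middle. Since $\|A_j^Tv\|\le1$, Jensen's inequality bounds its eigenvalue from below by $\exp(v^TA_jHA_j^Tv)$. Take logarithms and sum over an orthonormal eigenbasis. ∎

## VI. Computational Complexity

We now show that the threshold also separates polynomial time from NP-hardness.

**Theorem 5.** *Let $S\succ0$ and $\beta>1$ be rational, with $k\le d\le\beta(k+1)$. Parameters with loss at most $L_k(S)+\epsilon$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* At a minimizer of $J$, the matrix $R=\min(S_t,1)$ has diagonal entries $1/\beta$. It also satisfies $R\preceq S_t$ and $R^{-1}\preceq I+S_t^{-1}$. Together with $(R^{-1})_{jj}\ge1/R_{jj}$, these facts give

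$$
\frac1{\beta S_{jj}}\le e^{t_j}\le\frac{(S^{-1})_{jj}}{\beta-1}.
$$

So $t$ lies in an explicit box of polynomial radius. On such a box, $J$ and its gradient can be evaluated to any prescribed number of digits in polynomial time. The entries of the gradient lie in $[-1,\beta-1]$. The ellipsoid method [23] therefore finds $t$ with $J(t)\le\min J+\epsilon/2$ in polynomial time.

Next, add a common constant to all the $t_j$ so that (15) holds. This requires solving a monotone piecewise linear equation for a common factor of the eigenvalues. By (14), it minimizes $J$ along the direction $(1,\dots,1)$, so $J$ does not increase. Now at most $k$ eigenvalues exceed one, and hence $J_k(t)=J(t)$.

The proof of Proposition 1 recovers the parameters from an eigendecomposition of $S_t$. All the matrices involved, and the inverses that we use, have norms bounded by the exponential of a polynomial in the input length. Polynomially many digits thus suffice to keep the rounding error below $\epsilon/2$. ∎

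**Theorem 6.** *Fix a rational $\beta\ge1$. Approximating $L_k(S)$ within additive error $d^{-2}$ is NP-hard in each of the following cases:*

1. *$k=1$;*
2. *$\beta>1$ and $k=\lfloor\rho d/\beta\rfloor$, for any fixed rational $\rho\in(0,1)$.*

*This holds even for correlation matrices whose condition number is bounded by a constant depending only on $\beta$ and $\rho$.*

*Proof.* See the Appendix. ∎

For $\beta=k=1$ the variational bound is exact, so

$$
L_1(S)+d=\inf_{\Sigma=ww^T+\Psi}\big[\log\det\Sigma+\mathrm{Tr}(S\Sigma^{-1})\big].
$$

The first case of Theorem 6 thus shows that maximum likelihood estimation in the one-factor model is NP-hard.

## VII. A Worked Example

Take $\beta=2$ and two uncorrelated groups of three unit-variance coordinates. Let the correlation be $0.75$ within the first group and $0.99$ within the second. Each block has the form (11), with $r=1$, $\psi=3-\sigma$, and $\sigma=2.5$ or $2.98$ respectively. By (12), one unit attains a loss of about $-0.247$ on the first block and $-3.114$ on the second.

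For $k=1$, the global minimum encodes the second group. Encoding the first group is nevertheless a local minimum, because $\sigma_1/\psi_1=5>3$. The encoded group receives small decoder variances, which raise its weight in the loss and hold the unit in place.

For $k=2$, we have $\beta(k+1)=d$. Every second-order stationary point then has the optimal loss, about $-3.361$.

## VIII. Conclusion

We have located the worst-case boundary of tractability for the linear β-VAE with learned coordinate variances and $\beta>1$. When $\beta(k+1)\ge d$, a convex program finds the optimum and no spurious local minima exist. At every fixed ratio $\beta k/d<1$, the problem is NP-hard.

Two boundary questions remain. For given $k$ and $\beta$, Theorems 2 and 3 do not decide whether spurious minima exist at the single dimension $d=\lfloor\beta(k+1)\rfloor+1$. Theorem 6 does not cover ratios that tend to one from below.

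## Appendix

### A. The loss of one unit

We show that the optimal loss of one unit on (11) reveals the quantity

$$
m=\max\Big\{\sum_jw_j^4:\ Pw=w,\ \|w\|=1\Big\}.
$$

Every $w$ in the range of $P$ satisfies $w_j^2\le\mu\|w\|^2$, so $m\le\mu$.

**Proposition 5.** *For every $\beta\ge1$ there is a constant $C$ with the following property. Let $S$ have the form (11), with $\sigma=\beta+\eta$, $0<\eta\le1$ and $\mu\le\eta^{12}/C$. Put $\Gamma=\eta+\beta\log(\beta/\sigma)$. Then*

$$
0\le-L_1(S)-\Gamma-\tfrac12m\eta^2\le C\eta^{-4}\mu^{3/2}.\tag{16}
$$

*Proof.* The elements of $\mathcal K_1$ are the matrices $K=S-vv^T$ with $q=v^TS^{-1}v<1$. With $f(x)=-\log(1-x^2)$,

$$
-F(K)=\sum_jf(v_j)+\beta\log(1-q).
$$

For the left inequality, take $v=\sqrt\eta\,w$, where $w$ attains $m$, and use $f(x)\ge x^2+x^4/2$.

For the right inequality, decompose $v=w+u$, where $Pw=w$ and $Pu=0$. Put $s=\|w\|^2$ and $p=\|u\|^2/\nu$. Then

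$$
q=s/\sigma+p,\qquad \|u\|^2\le p,\qquad w_j^2\le\mu\sigma .
$$

Let $c=\beta/(2\sigma^2)$. On $[0,\sigma)$, the function $\gamma(y)=y+\beta\log(1-y/\sigma)$ satisfies $\gamma'(\eta)=0$ and $\gamma''\le-2c$. Hence

$$
\gamma(y)\le\Gamma-c(y-\eta)^2,\qquad \Gamma\ge c\eta^2,\tag{17}
$$

where the second inequality is the first at $y=0$. Set $\tau=c\eta^2/(2\sigma)\le1/4$. Implied constants below depend only on $\beta$.

*Case 1: $p>1-\tau$.* Here $s<\sigma\tau\le1/4<q$. By Cauchy–Schwarz, $v_j^2\le qS_{jj}=q$. Also $\sum_jv_j^2\le q+s$. So $(v_j^2)$ is weakly majorized by $(q,s,0,\dots,0)$, and

$$
\sum_jf(v_j)\le-\log(1-q)-\log(1-s).
$$

Since $\beta\ge1$, we conclude that $-F\le-\log(1-s)\le2s\le c\eta^2\le\Gamma$.

*Case 2: $p\le1-\tau$.* For large $C$ we have $|w_j|\le\tau/4$, and hence $|w_j|+|u_j|\le1-\tau/4$. For $|x|\le1-\tau/4$,

$$
0\le f''(x)-2=\frac{2x^2(3-x^2)}{(1-x^2)^2}\le\frac{96x^2}{\tau^2}.
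$$

Integrating twice gives

$$
f(w_j+u_j)\le f(w_j)+f(u_j)+2w_ju_j+192\tau^{-2}|w_ju_j|(w_j^2+u_j^2).
$$

We sum over $j$. The terms $2w_ju_j$ sum to zero, and the others satisfy

$$
\begin{aligned}
\sum_jf(w_j)&\le s+\tfrac12ms^2+O(\mu^2),\\
\sum_jf(u_j)&\le-\log(1-p),\\
\sum_j|w_ju_j|(w_j^2+u_j^2)&=O(\mu\sqrt p+\sqrt\mu\,p)=O\big(\sqrt\mu\,(p+\mu)\big).
\end{aligned}
$$

Put $y=s/(1-p)<\sigma$, so that $1-q=(1-p)(1-y/\sigma)$. Dropping the nonpositive term $(\beta-1)\log(1-p)$, we obtain

$$
-F\le\gamma(y)-yp+\tfrac12my^2+\xi(p+\mu),\qquad \xi=O(\eta^{-4}\sqrt\mu).
$$

Moreover,

$$
\tfrac12m(y^2-\eta^2)\le\mu\sigma|y-\eta|\le\tfrac c2(y-\eta)^2+O(\mu^2).
$$

Combining these bounds with (17) yields

$$
-F\le\Gamma+\tfrac12m\eta^2+\Big[(\xi-y)p-\tfrac c2(y-\eta)^2\Big]+O(\eta^{-4}\mu^{3/2}).
$$

For large $C$ we have $\xi\le c\eta^2/8\le\eta/2$. If $y\ge\eta/2$, both terms in the bracket are nonpositive. If $y<\eta/2$, the bracket is at most $\xi-c\eta^2/8\le0$. ∎

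### B. Proof of Theorem 6

The number $m$ is the fourth power of a $2\to4$ operator norm, and such norms are known to be hard to compute [24]. We need a projector with constant diagonal, so we give a direct construction. It uses three known facts.

- Maximum independent set is NP-hard on cubic graphs [25]. By complementation, computing the clique number $\omega$ of a $\Delta$-regular graph on $n$ vertices is NP-hard.
- Over unit vectors $y\in\mathbb R^n$, the maximum of $\sum_{il\text{ an edge}}y_i^2y_l^2$ is $(1-1/\omega)/2$ [26].
- One can construct in polynomial time a multiset $\mathcal H\subset\{\pm1\}^n$ on which any four coordinates are independent and uniform [27].

*The case $k=1$.* Given the graph, form a list of unit vectors. For each edge $il$, include $4|\mathcal H|$ copies of each of the two vectors $(e_i\pm e_l)/\sqrt2$. For each $h\in\mathcal H$, include $\Delta n^2$ copies of $h/\sqrt n$. The list has length $|\mathcal H|\Delta n(n+4)$. By regularity and pairwise independence, its outer products sum to a multiple of the identity.

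For a unit vector $y$, the fourth powers of its inner products with the list sum to

$$
\begin{aligned}
&4|\mathcal H|\Big(\frac\Delta2\sum_iy_i^4+3\sum_{il\text{ an edge}}y_i^2y_l^2\Big)+\Delta|\mathcal H|\Big(3-2\sum_iy_i^4\Big)\\
&\qquad=|\mathcal H|\Big(3\Delta+12\sum_{il\text{ an edge}}y_i^2y_l^2\Big).
\end{aligned}
$$

Repeat the whole list several times, and let the resulting $d$ vectors be the rows of $B$. Then $B^TB=(d/n)I$. With $\mu=n/d$, the matrix $P=\mu BB^T$ is a projector of rank $n$ with diagonal $\mu$. The unit vectors in its range are $\sqrt\mu\,By$ with $\|y\|=1$. Consequently,

$$
m=\mu\,\frac{3\Delta+6-6/\omega}{\Delta(n+4)} .
$$

Take any rational $\eta\in(0,1]$ with $1/\eta=O(n)$, and let $S_*$ be the matrix (11) with $\sigma=\beta+\eta$. The values of $\frac12m\eta^2$ for different $\omega\le n$ are at least $\theta=\mu\eta^2/(2n^4)$ apart.

Choose the number of repetitions so that $\mu\le\eta^{12}/(C'n^8)$, for a large constant $C'$. Then $d$ is polynomial in $n$, and both $d^{-2}$ and the error in (16) are below $\theta/10$. The eigenvalues of $S_*$ lie in $[1/2,\beta+1]$. By (8), rounding its off-diagonal entries to $O(\log d)$ digits changes every $L_j(S_*)$ by at most $d^{-2}$. From now on, $S_*$ denotes the rounded matrix.

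An estimate of $L_1(S_*)$ within $2d^{-2}$ therefore determines $\omega$. This proves the first case.

*The case $k=\lfloor\rho d/\beta\rfloor$.* We add blocks that occupy all the units but one. Fix an integer $a$ so large that $r=\lceil a/\beta\rceil-1$ satisfies $r/a>\rho/\beta$. Then $\beta r<a\le\beta(r+1)$. By Theorem 1, the example in its proof, and (8), there are a fixed rational $a\times a$ correlation matrix $S_0$ and a rational $\delta>0$ with

$$
L_{r-1}(S_0)\ge L_r(S_0)+\delta,\qquad L_r(S_0)=L_a(S_0).
$$

Construct $S_*$ as above with $\eta=\min(1,\delta/(4n))$, and call its dimension $d_*$. By (12), for every width $j$,

$$
0\ge L_j(S_*)\ge-2n\eta-d_*^{-2}>-\delta .
$$

Choose $b=O(d_*)$ with $br\ge\rho(d_*+ba)/\beta$, and set $k=br+1$. Let $S$ be the direct sum of $S_*$, $b$ copies of $S_0$, and an identity block. Each additional coordinate raises $\lfloor\rho d/\beta\rfloor$ by at most one. We can therefore choose the size of the identity block so that the total dimension $d=O(d_*)$ satisfies $\lfloor\rho d/\beta\rfloor=k$. The condition number of $S$ is bounded by a constant.

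Now apply (7). The identity block contributes zero at every width, by Proposition 2. Giving two or more units to $S_*$ leaves some copy of $S_0$ with fewer than $r$ units. This costs at least $\delta$ and gains less than $\delta$. Hence

$$
L_k(S)=b\,L_r(S_0)+L_1(S_*).
$$

By Theorem 5, the first term can be computed within $d^{-2}$ in polynomial time. An estimate of $L_k(S)$ within $d^{-2}$ thus gives $L_1(S_*)$ within $2d_*^{-2}$, and so determines $\omega$. ∎
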